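# A Sharp Limit on Escaping Saddle Points at a Given Accuracy, with or without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Stochastic Gradient Descent (MSGD) leaves saddle points faster than vanilla SGD, but fluctuates more around optima. We determine how far this trade-off can be improved in the local quadratic model with isotropic Gaussian noise. Let $d$ be the dimension and $\phi$ the total noise variance. Suppose an algorithm keeps mean squared error $\epsilon$ at optima of curvature at least $\lambda$. We prove that, as $d\to\infty$, it needs $(1-o(1))\,\phi\log d/(2(\lambda+\kappa)^2\epsilon)$ iterations to escape from saddle points of curvature $-\kappa$. The bound covers all adaptive randomized algorithms, and a rule that switches on momentum after a statistical test attains it. Every deterministic schedule of step sizes and momentum needs at least twice as long. When $\kappa=\lambda$, vanilla SGD is asymptotically the best such schedule. For a family of saddle points with many unstable directions, we show that the gain from adaptivity becomes unbounded once their number reaches $\sqrt d$.

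## 1 Introduction

Many learning tasks ask us to minimize a nonconvex objective $\mathcal F$ from noisy evaluations $g(x)$ of its gradient. A standard choice is Momentum Stochastic Gradient Descent (MSGD; Polyak, 1964),
$$x_{k+1}=x_k-\eta\, g(x_k)+\mu(x_k-x_{k-1}),\tag{1.1}$$
with step size $\eta>0$ and momentum $\mu\in[0,1)$. The case $\mu=0$ is Vanilla SGD (VSGD).

Liu, Chen, Zhou and Zhao (2018) studied (1.1) near stationary points by diffusion approximation. At a fixed step size, momentum multiplies the time spent at a strict saddle point by about $1-\mu$, and the variance at an optimum by $1/(1-\mu)$. They recommend annealing $\eta$ or $\mu$ to deal with the second effect. Their analysis concerns one recursion, and it leaves open whether a better schedule or a different algorithm could have the first effect without the second. We ask:

> ***How fast can an algorithm leave a saddle point if it must be accurate at an optimum?***

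We answer this question in the local model behind their analysis. Let $\lambda$ be the smallest curvature at optima, $-\kappa$ the negative curvature at saddle points, $\phi$ the total noise variance, and $\epsilon$ the mean squared error allowed at optima. The natural unit of time is
$$N_0=\frac{\phi\log d}{(\lambda+\kappa)^2\,\epsilon}.\tag{1.2}$$
Up to $o(N_0)$ as $d\to\infty$, we prove the following.

- *No algorithm escapes in fewer than $N_0/2$ iterations.* The bound depends only on the cumulative squared error at an optimum. Annealing can change when this error is incurred, but cannot bring its total below the threshold.

- *No deterministic momentum schedule escapes in fewer than $N_0$ iterations.* When $\kappa=\lambda$, MSGD attains $N_0$ for every fixed $\mu$, including $\mu=0$.

- *Momentum that is switched on by a test escapes in $N_0/2$ iterations.* So the constant $1/2$ is exact. When $\kappa=\lambda$, MSGD can be improved by a factor of two and no more.

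- *The gain grows with the number of unstable directions.* Suppose there are $d^\alpha$ of them and the positive curvatures at the saddle point are at most $\lambda$. Then the optimal time is $(1/2-\alpha)_+N_0$, while schedules need at least $(1-\alpha)N_0$.

The factor of two has a simple source. Near a saddle point, the variance of an unstable coordinate grows exponentially. The objective drops once this variance is about $d$ times that of a stable coordinate. But the growth is already visible in $\|x_k\|^2$ when the ratio is about $\sqrt d$, which takes half as long. From then on the algorithm knows that it is not at an optimum, and it can afford a large momentum. Our main task is to prove that no adaptive strategy can find this out sooner.

Section 2 describes the model. Sections 3 and 4 give lower bounds for arbitrary algorithms and for momentum schedules. Section 5 constructs the optimal algorithm. Section 6 discusses related work and open cases. The Appendix contains complete proofs.

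## 2 Momentum SGD and the Local Model

We place the stationary point at the origin and write $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 2.1 (Local Model).** The objective is $\mathcal F_H(x)=\frac12x^\top Hx$ for an unknown symmetric $H\in\mathbb R^{d\times d}$. A query at $x$ returns $g(x)=Hx+\sigma\xi$, with a fresh $\xi\sim N(0,I_d)$. We set $\phi=d\sigma^2$.

In this model, the diffusion limit of (1.1) is the Ornstein–Uhlenbeck process of Liu et al. (2018, Section 4) with $\Sigma=\sigma^2I$.

An *algorithm* produces $x_0,\dots,x_N$. Each $x_k$ is a measurable function of a random seed and of $g(x_0),\dots,g(x_{k-1})$. Fix $0<\lambda,\kappa\le L$ and define
$$\begin{aligned}
\mathcal O&=\{H:\lambda I\preceq H\preceq LI\},\\
\mathcal S_m&=\{H:\|H\|\le L,\text{ and at least }m\text{ eigenvalues are}\le-\kappa\},\\
\mathcal S_m^\lambda&=\{H\in\mathcal S_m:H\preceq\lambda I\}.
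\end{aligned}$$
Thus $\mathcal O$ describes optima, and $\mathcal S_1$ describes all strict saddle points with these curvature bounds.

**Definition 2.2.** An algorithm has *accuracy* $\epsilon$ if $\mathbb E_H\|x_k\|^2\le\epsilon$ for all $H\in\mathcal O$ and all $k\le N$. It *escapes* if $\mathcal F_H(x_N)<\mathcal F_H(0)=0$. Its *cumulative error* is
$$\mathcal E=\sum_{k<N}\mathbb E_{\lambda I}\|x_k\|^2 .$$

Accuracy $\epsilon$ implies $\mathcal E\le N\epsilon$, and our lower bounds on escape use nothing else. They count any decrease of the objective as an escape. Our upper bounds give the stronger conclusion $\mathcal F_H(x_N)/\epsilon\to-\infty$.

Theorems 3.1 and 4.1 are nonasymptotic. All limits refer to the following regime.

**Assumption 2.3 (High Dimension, Small Error).** The constants $\lambda,\kappa,L$ are fixed, $d\to\infty$, and $\epsilon=O(\phi/\log d)$. Moreover $m=d^{\alpha+o(1)}$ for a fixed $\alpha\in[0,1)$.

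The condition on $\epsilon$ makes the relevant step sizes tend to zero. The main case is $m=1$, for which $\alpha=0$.

## 3 Analyzing Arbitrary Algorithms by Information Growth

We hide the negative curvature in a random subspace.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $d\ge6$, $1\le m\le d/2$ and $\tau>0$. Let $P$ be the orthogonal projection onto a uniformly random $m$-dimensional subspace, and let $H=\lambda I-(\lambda+\kappa)P$. Then every algorithm satisfies*
$$\mathbb P\big(\mathcal F_H(x_N)<0\big)\le\frac{(\lambda+\kappa)^2\,\mathcal E}{(d-m)\sigma^2\tau}+C\Big(1+\frac\kappa\lambda\Big)\frac{m\,e^{\tau}\log d}{\sqrt d}.\tag{3.1}$$

*Proof Sketch.* First take $P=uu^\top$. We replace the iteration counter by a clock that advances by $(\lambda+\kappa)^2\|x_k\|^2/\phi$ at step $k$. A query is informative only to the extent that it is aligned with $u$. Its alignment is in turn limited by the information already collected. In the new clock, these facts give a differential inequality, which bounds the information at time $\tau$ by $O(e^\tau)$.

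We then compare the observations at the saddle point with those at the optimum $\lambda I$. A second moment calculation bounds their total variation distance by $O(e^\tau\log d/\sqrt d)$. Its first-order term cancels by a rotational symmetry. This cancellation lets us add $m$ unstable directions one at a time and keep the sharp threshold.

Until it can tell the two cases apart, an algorithm that makes large queries at the saddle point must also make them at the optimum. Markov's inequality then gives the first term of (3.1). Appendix A contains the detailed proof. ∎

**Corollary 3.2.** *Let $\alpha<1/2$ and fix $\zeta\in(0,1]$. Suppose an algorithm has accuracy $\epsilon$ and escapes with probability at least $\zeta-o(1)$, uniformly over $\mathcal S_m^\lambda$. Then*
$$N\ge\big(\zeta(\tfrac12-\alpha)-o(1)\big)N_0 .$$

*Proof.* The matrices in Theorem 3.1 belong to $\mathcal S_m^\lambda$. Take $\tau=\log(\sqrt d/m)-2\log\log d$. The second term of (3.1) is $O(1/\log d)$, and the first is at most $(1+o(1))N/((\frac12-\alpha)N_0)$. ∎

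For MSGD with the step size of VSGD, the escape time of Liu et al. (2018) carries the factor $1-\mu$. Corollary 3.2 shows that no algorithm can obtain an arbitrarily small factor of this kind on $\mathcal S_1$ while keeping the accuracy of VSGD.

**Remark 3.3.** Liu et al. define escape by the distance from the saddle point, and they assume bounded stochastic gradients. Appendix A.4 shows how (3.1) adapts to both choices.

## 4 Analyzing Momentum Schedules by Triangular Matrices

Call an algorithm *linear* if $x_k=-\sum_{j<k}c_{kj}\,g(x_j)$ for deterministic real numbers $c_{kj}$. Started at the origin, Polyak's method is linear under every deterministic annealing schedule. The same holds for the query points of Nesterov's method, and for methods with several momentum buffers, weight decay, or scheduled restarts.

**Theorem 4.1.** *Let $1\le m\le d-3$ and $H=\lambda I-(\lambda+\kappa)P$, where $P$ is any orthogonal projection of rank $m$. Every linear algorithm satisfies*
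$$\mathbb P\big(\mathcal F_H(x_N)<0\big)\le\frac\kappa\lambda\cdot\frac{m}{d-m-2}\,\exp\Big(1+\frac{(\lambda+\kappa)^2\mathcal E}{\phi}\Big).$$
*In particular, if the accuracy is $\epsilon$ and $N\le(1-\alpha-\delta)N_0$ for a fixed $\delta>0$, this probability tends to zero.*

*Proof Sketch.* A stable coordinate and an unstable coordinate differ by a feedback loop. The loop is described by a triangular matrix $I+\Gamma$ of determinant one, and $\mathcal E$ determines $\|\Gamma\|_{\rm F}$. These two facts bound $\|(I+\Gamma)^{-1}\|$, and hence the ratio of the two variances. See Appendix B.1. ∎

We compare this with what MSGD achieves.

**Proposition 4.2.** *Run (1.1) from $x_{-1}=x_0=0$. Let $\gamma=\eta/(1-\mu)$, and suppose $\gamma/(1-\mu)\to0$.*

1. *For large $d$, all $H\in\mathcal O$ and all $k$, we have $\mathbb E\|x_k\|^2\le\gamma\phi/(\lambda(2-\eta L))$.*
2. *If $2\gamma\kappa N\ge(1-\alpha+\delta)\log d$ for a fixed $\delta>0$, then $\mathcal F_H(x_N)/(\gamma\phi)\to-\infty$ in probability, uniformly over $\mathcal S_m$.*

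The proof is in Appendix B.2. For any fixed $\mu$, accuracy $\epsilon$ allows $\gamma=(2-o(1))\lambda\epsilon/\phi$. MSGD then escapes in
$$\big(1-\alpha+o(1)\big)\frac{(\lambda+\kappa)^2}{4\lambda\kappa}\,N_0$$
iterations. When $\kappa=\lambda$, this matches Theorem 4.1. In that case no deterministic momentum schedule improves on VSGD, even in the leading constant.

## 5 Example: Triggered Momentum

We now construct an algorithm that attains Corollary 3.2. It has parameters $c\in[0,\frac12]$ and $\delta\in(0,\frac12)$. Set
$$a=\frac{\lambda+\kappa}2,\qquad \beta=\frac{\kappa-\lambda}2,\qquad \eta=\frac{2a\epsilon}{(1+\delta)\phi},\qquad M=(\log d)^{1/3},$$
$$n=\Big\lceil\frac{(c+\delta)\log d}{2a\eta}\Big\rceil,\qquad n'=\Big\lceil\frac1{a\eta}\Big\rceil,\qquad \omega=n'\eta^2\sigma^2 .$$

- **Phase I: Run without Momentum.** From $x_0=0$, take $n+n'$ steps of
$$x_{k+1}=x_k-\eta\big(g(x_k)+\beta x_k\big).$$
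The shift moves the curvatures $\lambda$ and $-\kappa$ to $a$ and $-a$. When $\kappa=\lambda$, this is VSGD.

- **Phase II: Test for Growth.** Compute $T=\|x_{n+n'}\|^2-\|x_n\|^2$. Let $T_0=\mathbb E_{\lambda I}T$, which is given explicitly in Appendix C. Raise an alarm if $T>T_0+\omega\sqrt d\,\log^2d$.

- **Phase III: Switch on Momentum.** After an alarm, restart at the origin and run (1.1) with the same $\eta$ and with $\mu=1-1/M$, for $\lceil\log d/(\kappa M\eta)\rceil$ steps. Without an alarm, continue the recursion of Phase I for the same time.

**Theorem 5.1.** *For large $d$, this algorithm has accuracy $\epsilon$, and it uses*
$$N=\big((1+\delta)(c+\delta)+o(1)\big)N_0$$
*iterations. Moreover, $\mathcal F_H(x_N)/\epsilon\to-\infty$ in probability,*

1. *uniformly over $\mathcal S_m$, if $c=(1-\alpha)/2$;*
2. *uniformly over $\mathcal S_m^\lambda$, if $c=(1/2-\alpha)_+$.*

*Proof Sketch.* At an optimum, the standard deviation of $T$ is $O(\omega\sqrt d\log d)$. False alarms are therefore rare enough to offset the extra variance of Phase III. At a saddle point, the unstable coordinates add at least $\omega m\,d^{c+\delta-o(1)}$ to the mean of $T$, which raises the alarm. Phase III takes only $O(N_0/M)$ steps. See Appendix C. ∎

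Letting $\delta\to0$ gives the main conclusion.

**Corollary 5.2.** *Require accuracy $\epsilon$ and a worst-case escape probability tending to one. Up to $o(N_0)$, the least possible number of iterations is as follows.*

| Saddle points | All algorithms | Linear algorithms |
|---|---|---|
| $\mathcal S_1$ | exactly $\frac12N_0$ | at least $N_0$ |
| $\mathcal S_m^\lambda$, $m=d^{\alpha+o(1)}$ | exactly $(\frac12-\alpha)_+N_0$ | at least $(1-\alpha)N_0$ |

*When $\kappa=\lambda$, MSGD attains the last column for every fixed $\mu\in[0,1)$.*

The dependence on $\zeta$ in Corollary 3.2 is also sharp. With probability $\zeta$, run the algorithm at accuracy $\epsilon/\zeta$, and otherwise stay at the origin.

## 6 Discussions

• **Related Literature.** Wang, Lin and Abernethy (2020) obtain the factor $1-\mu$ in a nonasymptotic escape bound, under additional conditions on the momentum. Yuan, Ying and Sayed (2016) and Wang et al. (2023) show that MSGD with small steps behaves like VSGD with step size $\eta/(1-\mu)$. Zhang et al. (2019) make a similar comparison on noisy quadratics, and Proposition 4.2 is a routine calculation of that kind. Kidambi et al. (2018) and Morwani et al. (2026) prove limits on particular momentum methods in linear regression. These results concern specified recursions, whereas Theorem 3.1 covers all algorithms.

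The closest lower bounds are those of Simchowitz, El Alaoui and Recht (2017). They prove that estimating or detecting a planted eigenvector takes $\Omega(\log d)$ exact matrix–vector queries. Their constants are unspecified, so their bounds do not separate the two tasks. Our bound charges each query by its squared norm, permits any number of queries, and has the exact constant. Arjevani et al. (2020) bound the number of queries needed for second-order stationarity, with no constraint on fluctuations. Dey (2026) finds a sharp threshold at the scale $d\log d$ for one method, Oja's algorithm.

| | Algorithms covered | Resource bounded | Type of result |
|---|---|---|---|
| Liu et al. (2018) | MSGD | iterations | upper bound |
| Simchowitz et al. (2017) | all | exact queries | lower bound, up to constants |
| Dey (2026) | Oja's algorithm | samples | sharp threshold |
| This paper | all | cumulative error at an optimum | sharp threshold |

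• **Origin of the Techniques.** The recursion between information and alignment follows Price and Woodruff (2013) and Simchowitz et al. (2017). The latter also truncate likelihood ratios. Rajaraman et al. (2024) describe such growth by differential equations for ridge bandits. Budgets on squared query norms are standard in adaptive sensing (Arias-Castro, Candès and Davenport, 2013). The gap between $\sqrt d$ for testing and $d$ for estimation is classical for a Gaussian mean (Ingster and Suslina, 2003). Inequality (B.1) is a finite-dimensional case of Carleman's resolvent inequality. Using a test to change the step size goes back at least to Pflug (1983).

• **Scope.** The matching upper bound is local. It uses the quadratic model, starts at the stationary point, and knows $\lambda,\kappa,\sigma$. Accuracy is measured at the points where gradients are evaluated, as it is for (1.1). Some such charge is necessary, since free queries far from the origin would make the noise irrelevant.

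• **Extension.** We leave three cases open. On the full class $\mathcal S_m$ with $\alpha>0$, our bounds on the constant are $(1/2-\alpha)_+$ and $(1-\alpha)/2$, and they do not meet. For $\kappa\ne\lambda$, we determine the optimum over all algorithms but not over linear ones. We also do not treat anisotropic noise.

## References

- Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A. and Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.
- Dey, A. (2026). The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kidambi, R., Netrapalli, P., Jain, P. and Kakade, S. (2018). On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*.
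- Liu, T., Chen, Z., Zhou, E. and Zhao, T. (2018). A diffusion approximation theory of momentum SGD in nonconvex optimization. arXiv:1802.05155.
- Morwani, D., Meterez, A., Nair, P. and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Pflug, G. (1983). On the determination of the step size in stochastic quasigradient methods. IIASA report.
- Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Price, E. and Woodruff, D. (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*
- Simchowitz, M., El Alaoui, A. and Recht, B. (2017). On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.
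- Wang, J.-K., Lin, C.-H. and Abernethy, J. (2020). Escaping saddle points faster with stochastic momentum. *ICLR*; arXiv:2106.02985.
- Wang, R., Malladi, S., Wang, T., Lyu, K. and Li, Z. (2023). The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
- Yuan, K., Ying, B. and Sayed, A. (2016). On the influence of momentum acceleration on online learning. *JMLR*.
- Zhang, G., Li, L., Nado, Z., Martens, J., Sachdeva, S., Dahl, G., Shallue, C. and Grosse, R. (2019). Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. arXiv:1907.04164.

## A Detailed Proof in Section 3

Throughout this appendix, $C$ denotes an absolute constant that may change from line to line.

We first study an experiment with one hidden unit vector $u\in\mathbb R^p$, where $p\ge3$. An algorithm adaptively chooses $z_0,\dots,z_{N-1}$ and observes
$$y_k=uu^\top z_k+\xi_k,\qquad \xi_k\sim N(0,I_p).$$
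We require $\sum_k\|z_k\|^2\le p\tau$ on every path. The *transcript* consists of the seed and the $y_k$. From it, the algorithm computes a unit vector $\hat w$. Put $S_u=\sum_k(u^\top z_k)^2$.

For an orthogonal projection $\Pi$, let $\mathsf P_\Pi$ be the law of the transcript when $y_k=\Pi z_k+\xi_k$. Write $\mathsf P_u$ when $\Pi=uu^\top$. Multiplying the conditional Gaussian densities gives
$$\frac{d\mathsf P_\Pi}{d\mathsf P_0}=e^{\mathcal L(\Pi)},\qquad\text{where}\quad \mathcal L(A)=\sum_k\Big(z_k^\top Ay_k-\tfrac12z_k^\top Az_k\Big).\tag{A.1}$$
Note that $\mathcal L$ is linear in the matrix $A$.

Now let $u$ be uniform on the sphere. Let $\mathbb P$ be the joint law of $u$ and a transcript drawn from $\mathsf P_u$. Let $\mathbb P_0$ be the joint law of $u$ and an independent transcript drawn from $\mathsf P_0$.

We use two standard facts. The first is the Donsker–Varadhan inequality,
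$$\mathbb E_Qf\le \mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f.\tag{A.2}$$
The second is that, for a fixed unit vector $w$ and $0\le c<1/2$,
$$\mathbb E\exp\big(cp(u^\top w)^2\big)\le(1-2c)^{-1/2}.\tag{A.3}$$
Indeed, the $j$-th moment of $p(u^\top w)^2$ is $(2j-1)!!\,p^j/(p(p+2)\cdots(p+2j-2))$. This is at most the $j$-th moment of a squared standard Gaussian.

### A.1 Growth of Information

**Lemma A.1.** *Let $G$ be an event with $\mathbb P(G)=e^{-\ell}$, and let $R=1+\sqrt{2\ell}$. Then*
$$\mathbb E[S_u\mid G]\le R^2e^{\tau+2}\qquad\text{and}\qquad \mathbb E[p(u^\top\hat w)^2\mid G]\le R^2e^{\tau+2}.$$

*Proof.* Let $Q=\mathbb P(\cdot\mid G)$, so that $\mathrm{KL}(Q\|\mathbb P)=\ell$. Let $\mathcal G_k$ be generated by $u$, the seed, and $y_0,\dots,y_{k-1}$. Define
$$t_k=\frac1p\sum_{j<k}\|z_j\|^2,\qquad V_k=\sum_{j<k}(u^\top z_j)^2,\qquad W_k=\sum_{j<k}(u^\top z_j)(u^\top\xi_j).$$

• **Change of Clock.** For $t\in[0,\tau]$, let $K=K(t)$ be the first $k<N$ with $t_{k+1}>t$. Set $K=N$ if there is none. Since $t_{k+1}$ is $\mathcal G_k$-measurable, $K$ is a bounded stopping time. Let $w_t=z_K/\|z_K\|$ if $K<N$, and $w_t=\hat w$ otherwise. Put
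$$X(t)=\mathbb E_Q\big[p(u^\top w_t)^2\big],\qquad s(t)=\int_0^tX(r)\,dr.$$
On $[t_j,t_{j+1})$ we have $w_r=z_j/\|z_j\|$. Hence $V_K=\int_0^{t_K}p(u^\top w_r)^2dr$. Since $t_K\le t$, it follows that $\mathbb E_QV_K\le s(t)$.

• **Alignment Bounds Information.** For $c>0$, the process $\exp(cW_k-c^2V_k/2)$ is a $\mathbb P$-martingale of mean one. By optional stopping and (A.2),
$$\mathbb E_QW_K\le\ell/c+c\,s(t)/2 .$$
Optimizing over $c$ gives $\mathbb E_QW_K\le\sqrt{2\ell s(t)}$.

On $\mathcal G_K$ we have $\log(d\mathbb P/d\mathbb P_0)=W_K+V_K/2$. Restricting both measures to $\mathcal G_K$, we obtain
$$\mathrm{KL}\big(Q|_{\mathcal G_K}\,\big\|\,\mathbb P_0|_{\mathcal G_K}\big)\le\ell+\sqrt{2\ell s(t)}+\frac{s(t)}2=\frac12\Big(\sqrt{2\ell}+\sqrt{s(t)}\Big)^2.\tag{A.4}$$

• **Information Bounds Alignment.** The vector $w_t$ is $\mathcal G_K$-measurable, and it is independent of $u$ under $\mathbb P_0$. Suppose $X=X(t)>1$. Apply (A.2) on $\mathcal G_K$ to $f=cp(u^\top w_t)^2$, with $c=(1-1/X)/2$. By (A.3) and (A.4),
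$$X-1-\log X\le\Big(\sqrt{2\ell}+\sqrt{s(t)}\Big)^2 .$$
Since $\log X\le2(\sqrt X-1)$, the left side is at least $(\sqrt X-1)^2$. Therefore
$$X(t)\le\big(R+\sqrt{s(t)}\big)^2\qquad\text{for all }t\in[0,\tau].\tag{A.5}$$
This also holds when $X(t)\le1$.

• **Integration.** The function $s$ is Lipschitz, with $s(0)=0$ and $s'=X$ almost everywhere. By (A.5),
$$\tau\ge\int_0^{s(\tau)}\frac{dv}{(R+\sqrt v)^2}\ge2\log\Big(1+\frac{\sqrt{s(\tau)}}R\Big)-2 .$$
Thus $(R+\sqrt{s(\tau)})^2\le R^2e^{\tau+2}$. The budget implies $K(\tau)=N$, so $\mathbb E_QS_u\le s(\tau)$ and $w_\tau=\hat w$. The first claim follows at once, and the second follows from (A.5). ∎

### A.2 Detecting One Direction

**Lemma A.2.** $\mathrm{TV}(\mathsf P_0,\mathbb E_u\mathsf P_u)\le Ce^\tau\log p/\sqrt p$.

*Proof.* Let $b=(1+\sqrt{2\log p})^2e^{\tau+2}$. It suffices to bound the distance by $Cb/\sqrt p$, so we may assume $b\le\sqrt p/8$.

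We have $\mathbb P(S_u>b)\le1/p$. Otherwise Lemma A.1 with $G=\{S_u>b\}$ would give $\mathbb E[S_u\mid G]\le b$, which is impossible. Define
$$\Lambda_u=e^{\mathcal L(uu^\top)}\mathbf 1\{S_u\le b\},\qquad \Lambda=\mathbb E_u\Lambda_u .$$
Then $\mathsf E_0\Lambda\ge1-1/p$. Also $\mathsf E_0\Lambda^2=\mathbb E_{u,u'}\mathsf E_0[\Lambda_u\Lambda_{u'}]$, where $u'$ is an independent copy of $u$. Write $\rho=u^\top u'$.

• **Pairs with $|\rho|>1/2$.** We have
$$e^{2\mathcal L(uu^\top)}=e^{S_u}\exp\Big(2\sum_k(u^\top z_k)(u^\top y_k)-2S_u\Big),$$
and the last exponential has mean one under $\mathsf P_0$. Hence $\mathsf E_0\Lambda_u^2\le e^b$. By (A.3) with $c=1/4$, these pairs have probability at most $\sqrt2e^{-p/16}$. By Cauchy–Schwarz, they contribute at most $\sqrt2e^{b-p/16}\le C/p$.

• **Pairs with $|\rho|\le1/2$.** Let $\Pi$ project onto the plane spanned by $u$ and $u'$, and put
$$D=uu^\top+u'u'^\top-\Pi .$$
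The matrix $D$ has eigenvalues $\pm\rho$ on this plane and vanishes on its orthogonal complement. In particular $\Pi\preceq2(uu^\top+u'u'^\top)$. So the conditions $S_u\le b$ and $S_{u'}\le b$ imply the event
$$G_\Pi=\Big\{\sum_k\|\Pi z_k\|^2\le4b\Big\}.$$
By (A.1) and the linearity of $\mathcal L$,
$$\mathsf E_0[\Lambda_u\Lambda_{u'}]\le\mathsf E_\Pi\big[e^{\mathcal L(D)}\mathbf 1_{G_\Pi}\big].$$

Given $\Pi$ and $\rho$, the law of $(u,u')$ is invariant under rotations of the plane. A rotation by a right angle sends $D$ to $-D$. Hence, after averaging over $(u,u')$, we may replace $e^{\mathcal L(D)}$ by $\cosh\mathcal L(D)$.

Under $\mathsf P_\Pi$ we have $\mathcal L(D)=Y_1+Y_2$, where
$$Y_1=\sum_kz_k^\top D\xi_k,\qquad Y_2=\tfrac12\sum_kz_k^\top Dz_k .$$
By convexity, $\cosh(Y_1+Y_2)\le\frac12(\cosh2Y_1+\cosh2Y_2)$.

On $G_\Pi$ we have $|2Y_2|\le4|\rho|b$, so $\cosh2Y_2\le e^{8\rho^2b^2}$. On the same event, $\sum_k\|Dz_k\|^2\le4\rho^2b$. Since $\exp(\pm2Y_1-2\sum_k\|Dz_k\|^2)$ has mean one,
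$$\mathsf E_\Pi[\cosh(2Y_1)\mathbf 1_{G_\Pi}]\le e^{8\rho^2b}\le e^{8\rho^2b^2}.$$
By (A.3), these pairs contribute at most
$$\mathbb Ee^{8\rho^2b^2}\le(1-16b^2/p)^{-1/2}\le1+16b^2/p .$$

• **Conclusion.** The two cases and the bound on $\mathsf E_0\Lambda$ give $\mathsf E_0(\Lambda-1)^2\le Cb^2/p$. The density of $\mathbb E_u\mathsf P_u$ with respect to $\mathsf P_0$ is at least $\Lambda$. So the total variation distance is at most $\mathsf E_0(1-\Lambda)_+\le Cb/\sqrt p$. ∎

### A.3 Proof of Theorem 3.1

Let $\theta=(\lambda+\kappa)/\sigma$, $z_k=\theta x_k$ and $y_k=(\lambda x_k-g(x_k))/\sigma$. When $H=\lambda I-(\lambda+\kappa)P$, the vector $y_k$ equals $Pz_k$ plus standard Gaussian noise.

• **Imposing a Budget.** Let $B=(d-m)\tau$. We modify the algorithm as follows. If its next query would make $\sum\|z_k\|^2$ exceed $B$, it declares an *overflow* and uses the point $0$ from then on. The modified algorithm respects the budget on every path, and its transcript determines whether an overflow occurs. Without an overflow, it agrees with the original algorithm.

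Let $u_1,\dots,u_m$ be a uniformly random orthonormal frame, and let $P_j=\sum_{i\le j}u_iu_i^\top$. Let $\mathsf Q_j$ be the law of the modified transcript when $P=P_j$, averaged over the frame. Then $\mathsf Q_0$ corresponds to $H=\lambda I$, and Markov's inequality gives
$$\mathsf Q_0(\text{overflow})\le\theta^2\mathcal E/B.\tag{A.6}$$

• **Adding One Direction at a Time.** Fix $j<m$ and condition on $u_1,\dots,u_j$. Whether $P=P_j$ or $P=P_{j+1}$, the component $P_jy_k$ equals $P_jz_k$ plus independent noise. It can therefore be simulated from an enlarged seed.

The remaining component is the experiment above in $\ker P_j$, with $p=d-j\ge d/2$ and hidden vector $u_{j+1}$. Its queries $(I-P_j)z_k$ have total squared norm at most $B\le p\tau$. We apply Lemma A.2, average over the conditioning, and sum over $j$ to get
$$\mathrm{TV}(\mathsf Q_0,\mathsf Q_m)\le Cm\,e^\tau\log d/\sqrt d.\tag{A.7}$$

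• **Escaping within the Budget.** Let $\hat w$ be the direction of the modified algorithm's last point, chosen arbitrarily if that point is $0$. Use the same reduction with $j=m-1$. Projecting $\hat w$ onto $\ker P_{m-1}$ and normalizing cannot decrease $(u_m^\top\hat w)^2$. So Lemma A.1 with $\ell=0$ gives
$$\mathbb E(u_m^\top\hat w)^2\le e^{\tau+2}/(d-m).$$
The frame is exchangeable and affects the transcript only through $P_m$. Hence $\mathbb E\|P_m\hat w\|^2\le me^{\tau+2}/(d-m)$.

Escape requires $\|P_m\hat w\|^2>\lambda/(\lambda+\kappa)$. Thus the modified algorithm escapes with probability at most
$$(1+\kappa/\lambda)\,me^{\tau+2}/(d-m).\tag{A.8}$$

If the original algorithm escapes, then either an overflow occurs or the modified algorithm escapes. Adding (A.6), (A.7) and (A.8) proves (3.1). ∎

### A.4 Details for Remark 3.3

Suppose escape is defined by $\|x_N\|\ge r$, and the accuracy is $\epsilon$. The event "overflow or $\|x_N\|\ge r$" has $\mathsf Q_0$-probability at most $\theta^2\mathcal E/B+\epsilon/r^2$. By (A.7), the bound (3.1) holds with $\epsilon/r^2$ added. Corollary 3.2 is therefore unchanged whenever $r^2/\epsilon\to\infty$.

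Next, include $x_N$ in the budget and in $\mathcal E$. The modified algorithm then never leaves the ball of radius $\sqrt B/\theta$. So the objectives may be changed arbitrarily outside that ball, for instance to make their gradients bounded.

Finally, the noise may be conditioned on $\|\xi\|\le2\sqrt d$, an event of probability at least $1-e^{-d/2}$. Coupling with Gaussian noise under both hypotheses adds at most $2Ne^{-d/2}$ to (3.1).

## B Detailed Proof in Section 4

### B.1 Proof of Theorem 4.1

A linear algorithm acts independently on the coordinates in an eigenbasis of $H$. Fix one coordinate. Let $\mathbf x,\mathbf g,\boldsymbol\xi\in\mathbb R^N$ list its iterates, gradients and noises at times $0,\dots,N-1$. Define $\mathbf y$ by $\mathbf g=\lambda\mathbf x+\sigma\mathbf y$, and let $\theta=(\lambda+\kappa)/\sigma$.

By induction on $k$, each iterate is a fixed linear combination of the earlier entries of $\mathbf y$. So $\theta\mathbf x=\Gamma\mathbf y$ for a strictly lower triangular $\Gamma$, and the final iterate equals $\mathbf c^\top\mathbf y$ for some vector $\mathbf c$. Neither $\Gamma$ nor $\mathbf c$ depends on the eigenvalue.

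For the eigenvalue $\lambda$ we have $\mathbf y=\boldsymbol\xi$. Therefore
$$\tau:=\|\Gamma\|_{\rm F}^2=\theta^2\mathcal E/d=(\lambda+\kappa)^2\mathcal E/\phi .$$
For the eigenvalue $-\kappa$ we have $\mathbf y=\boldsymbol\xi-\theta\mathbf x$, that is, $\mathbf y=(I+\Gamma)^{-1}\boldsymbol\xi$.

Let $s_1,\dots,s_N$ be the singular values of $I+\Gamma$. Their product is $1$, and $\sum_is_i^2=N+\tau$. Hence $\sum_i(s_i^2-1-\log s_i^2)=\tau$. Every term is nonnegative, so $-1-\log s_{\min}^2\le\tau$. This gives
$$\|(I+\Gamma)^{-1}\|^2\le e^{\tau+1}.\tag{B.1}$$

The coordinates of $x_N$ are thus independent centered Gaussians. The stable ones have variance $\|\mathbf c\|^2$, and the unstable ones have variance at most $e^{\tau+1}\|\mathbf c\|^2$. If $\mathbf c=0$, there is no escape. Otherwise the escape probability is at most
$$\mathbb P\big(\kappa e^{\tau+1}\chi^2_m>\lambda\chi^2_{d-m}\big)\le\frac\kappa\lambda\,e^{\tau+1}\frac m{d-m-2},$$
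by Markov's inequality for the ratio of the two independent chi-squared variables. The last assertion follows from $\tau\le(N/N_0)\log d$. ∎

### B.2 Proof of Proposition 4.2

A coordinate with eigenvalue $h$ is centered Gaussian with variance $v_k(h)=\eta^2\sigma^2\sum_{j<k}\psi_j^2$, where
$$\psi_{-1}=0,\qquad\psi_0=1,\qquad\psi_{j+1}-\psi_j=\mu(\psi_j-\psi_{j-1})-\eta h\psi_j.\tag{B.2}$$
Take $d$ large enough that $\eta L\le1$.

For $0<h\le L$, the recursion is stable. The stationary variance of a second-order autoregression gives
$$h\,v_k(h)\le h\,v_\infty(h)=\frac{\gamma\sigma^2(1+\mu)}{2(1+\mu)-\eta h}\le\frac{\gamma\sigma^2}{2-\eta L}.\tag{B.3}$$
Summing over the coordinates proves the first claim.

For $h\le-\kappa$, induction in (B.2) shows that $\psi_j$ and its increments are positive and are at least their values at $h=-\kappa$. At $h=-\kappa$, the characteristic roots are $r=1+s>1$ and $\mu/r<1$, where
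$$s=\gamma\kappa\,\frac{1+s}{1+s/(1-\mu)}.$$
Thus $s\le\gamma\kappa=o(1-\mu)$ and $s=(1-o(1))\gamma\kappa$.

For large $d$ we have $r-\mu/r\le1-\mu+2s\le2(1-\mu)$. So, whenever $r^j\ge2$,
$$\psi_j=\frac{r^{j+1}-(\mu/r)^{j+1}}{r-\mu/r}\ge\frac{r^j}{4(1-\mu)}.$$
Since $Ns\to\infty$, this applies to the last $\lceil1/s\rceil$ indices $j<N$. For these indices $r^{2j}\ge e^{-4}r^{2N}$. Hence
$$v_N(-\kappa)\ge\frac{\gamma^2\sigma^2r^{2N}}{16e^4s}\ge\gamma\sigma^2d^{\,1-\alpha+\delta-o(1)}.$$

Let $H\in\mathcal S_m$. By (B.3), the positive eigenvalues contribute at most $\gamma\phi$ in expectation to $2\mathcal F_H(x_N)$. The negative eigenvalues contribute at most
$$-\kappa\,v_N(-\kappa)\chi^2_m\le-\gamma\phi\,d^{\,\delta-o(1)}\,\chi^2_m/m .$$
The variable $\chi_m^2/m$ is bounded away from zero in probability, uniformly in $m$. The second claim follows. ∎

## C Proof of Theorem 5.1

• **Number of Iterations.** By (1.2), $n=((1+\delta)(c+\delta)+o(1))N_0$. The other steps number $O(N_0/\log d)+O(N_0/M)=o(N_0)$.

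Assumption 2.3 gives $\eta=O(1/\log d)$. For large $d$, we therefore have $2\eta L\le1$ and $n/n'\le\log d$. In Phase III, $\gamma=M\eta$ and $\gamma/(1-\mu)=M^2\eta\to0$, so Proposition 4.2 applies.

• **The Test Statistic.** Consider a coordinate on which $H+\beta I$ has eigenvalue $h$. Then $|h|\le2L$, and $q=(1-\eta h)^2$ is decreasing in $h$. In Phase I, this coordinate has variance $v_k=\eta^2\sigma^2\sum_{j<k}q^j$. Its contribution to $T$ has mean
$$\Delta(h)=v_{n+n'}-v_n=q^nv_{n'}\ge0 .$$
The function $\Delta$ is decreasing, and $T_0=d\,\Delta(a)$. The choice of $n$ gives
$$\Delta(a)\le\omega\,d^{-(c+\delta)},\qquad \Delta(-a)\ge\omega\,d^{\,c+\delta-o(1)}.\tag{C.1}$$

The values of the coordinate at times $n$ and $n+n'$ are jointly Gaussian, and their covariance matrix has determinant $v_nv_{n'}$. The difference of their squares is thus a quadratic form in two standard Gaussians, with trace $\Delta(h)$ and determinant $-v_nv_{n'}$. Diagonalizing, we can write it as
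$$\Delta(h)Z^2+\nu(Z^2-Z'^2),\qquad\text{where }\nu\ge0\text{ and }\nu(\nu+\Delta(h))=v_nv_{n'} .$$
Here $Z,Z'$ are independent standard Gaussians.

If $q\le1$, then $\nu^2\le v_nv_{n'}\le(n/n')\omega^2$. If $q>1$, then $\nu\Delta(h)\le v_nv_{n'}\le(n/n')\omega\Delta(h)$. In both cases $\nu\le\omega\log d$. Summing over the independent coordinates yields
$$T=\sum_{i=1}^d\Delta(h_i)Z_i^2+R,\qquad \mathbb ER=0,\quad \operatorname{Var}R\le4d\,\omega^2\log^2d.\tag{C.2}$$

• **Accuracy at Optima.** If $H\in\mathcal O$, then every $h_i\ge a$. So $\mathbb ET\le T_0$. Each coordinate contributes $2(\Delta+\nu)^2+2\nu^2\le10\,\omega^2\log^2d$ to the variance of $T$. By Chebyshev's inequality, an alarm has probability at most $10/\log^2d$.

The recursion of Phase I, run for any length of time, has mean squared norm at most $\eta\phi/(a(2-\eta a))$. The restarted run uses noise independent of the alarm. By Proposition 4.2, for every $k$,
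$$\mathbb E\|x_k\|^2\le\frac{\eta\phi}{a(2-\eta a)}+\frac{10}{\log^2d}\cdot\frac{M\eta\phi}{\lambda}=\frac{1+o(1)}{1+\delta}\,\epsilon .$$
This is at most $\epsilon$ for large $d$.

• **The Alarm on $\mathcal S_m$.** Let $c=(1-\alpha)/2$. At least $m$ of the $h_i$ are at most $-a$, so (C.2) gives $T\ge \Delta(-a)\chi^2_m+R$. By (C.1),
$$m\,\Delta(-a)\ge\omega\,d^{(1+\alpha)/2+\delta-o(1)},\qquad T_0\le\omega\,d^{(1+\alpha)/2-\delta}.$$
The first quantity exceeds $T_0$, $\omega\sqrt d\log^2d$ and the standard deviation of $R$ by a positive power of $d$. Since $\chi^2_m/m$ is bounded away from zero in probability, the alarm probability tends to one, uniformly in $H$.

• **The Alarm on $\mathcal S_m^\lambda$.** Let $c=(1/2-\alpha)_+$. Now every $h_i\le a$. Order the coordinates so that $h_1,\dots,h_m\le-a$. Then
$$T-T_0\ge\big(\Delta(-a)-\Delta(a)\big)\sum_{i\le m}Z_i^2+\Delta(a)\sum_{i\le d}(Z_i^2-1)+R .$$
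The last two terms are centered, with standard deviation $O(\omega\sqrt d\log d)$. Since $\alpha+c\ge1/2$, (C.1) gives
$$m\big(\Delta(-a)-\Delta(a)\big)\ge\omega\,d^{1/2+\delta-o(1)}.$$
Again the alarm probability tends to one uniformly.

• **Escape.** After an alarm, MSGD runs from the origin with fresh noise for $N'$ steps, where $2\gamma\kappa N'\ge2\log d$. By Proposition 4.2, $\mathcal F_H(x_N)/(\gamma\phi)\to-\infty$ in probability. Since $\gamma\phi/\epsilon=2aM/(1+\delta)\to\infty$, the theorem follows. ∎
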